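\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\CEA}{\mathrm{CellularEA}}
\newcommand{\Gs}{G^\star}
\newcommand{\Gr}{\widehat{G^\star}}

\title{\textbf{Eight Cells Force Bidirectionality\\ in Local-Only Cellular Machines:\\
A Short Proof for Exact-Arrival Multi-Agent Path Finding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aono proved that deterministic, synchronous cellular machines without global flags cannot solve exact-arrival
multi-agent path finding if they communicate in only one temporal direction. This holds for any number of
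rounds, and even if each cell is told whether it lies on a route of its own agent. That proof uses five lemmas
and two twelve-cell gadgets, one for each direction. We give a two-paragraph proof with no lemmas. It covers
both of Aono's gadgets with their original queries. It also covers a new gadget with eight cells, two agents and
depth three, whose two conflicts are staggered in time so that \emph{the same two feasible queries} defeat both
directions. One agent of this gadget has routes of length zero, which the model permits. Eight is the minimum:
on at most seven cells, a valid path-support output can be computed for every feasible query without any
temporal messages. With $k$ one-bit flags and a common output round $R$, one pigeonhole step extends the proof
to the bound $kR\ge p$ for one-directional machines on $p$ copies of the gadget. No proof here is
machine-checked.
\end{abstract}

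\medskip
\noindent\textbf{Keywords:} multi-agent path finding; exact arrival; cellular machine; direction lower bound;
indistinguishability; minimum gadget.

\section{Introduction}

\subsection{The obstruction}

In exact-arrival path finding, each agent is given a first and a last cell of a space-time graph, and the
agents must join these cells by routes that do not collide. Aono \cite{aono} places an automaton on every cell
and asks each automaton to report whether its cell is used. The main theorem of that paper
\cite[Theorem~2]{aono} says that a deterministic network of this kind, with no global channel, cannot always
succeed if it ignores all messages from later cells. The same holds if it ignores all messages from earlier
cells.

The reason is easy to picture. One agent has two lanes to its goal, and a second agent closes one of them. The
rest of the closed lane has to be told. If the obstacle is late in the lane, the news must travel backward in
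time. If it is early, the news must travel forward. Aono puts both obstacles late and then reverses the whole
instance to treat the other direction. We put one obstacle late and the other early.

\subsection{What ``short'' means in the title}

\begin{enumerate}[leftmargin=2.6em,itemsep=2pt,label=(S\arabic*)]
\item \textbf{The statement is kept whole.} We use the same machine class, including its most generous input,
both output conventions and any number of rounds. The original gadgets and queries are covered.
\item \textbf{The proof has fewer parts.} It computes no cavity, defines no dependency cone, and transports no
machine through time reversal. It follows two cells through two runs.
\item \textbf{The witness is smaller.} To exclude both directions on one topology, \cite[Corollary~3]{aono} uses
at least twenty-four cells and four agents. We use eight cells and two agents.
\end{enumerate}

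\subsection{Contributions}

\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Theorem~\ref{thm:main}}: the impossibility without flags, proved at once for the new gadget and for
Aono's two.
\item \textbf{Theorem~\ref{thm:flags}}: Aono's bound $kR\ge p$ for one-directional machines with $k$ flags and
$R$ rounds, now for both directions on one topology of $8p$ cells.
\item \textbf{Proposition~\ref{prop:seven}}: when path-support outputs are allowed, no instance with fewer than
eight cells excludes either direction.
\end{enumerate}

A reader who wants only the main theorem can stop after Section~\ref{sec:proof}.

\subsection{Relation to Aono's paper}

The model and the theorem are Aono's. So are three ideas that we keep: a two-lane agent with fixed endpoints, a
query bit carried by the other agent, and a pair of cells that this bit cannot reach. What we add is the
staggering of the conflicts, the reduction of the second agent to two cells, the direct proof, and the
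minimality of the gadget. No result of \cite{aono} is used in our proofs.

\section{Preliminaries}

This section and the next restate the parts of \cite[Definitions~1--4]{aono} that we need.

\begin{definition}[Instances and queries]
Each agent owns a finite directed graph, whose vertices are called \emph{cells}. These graphs are disjoint.
Every cell has a \emph{rank} in $\mathbb N$, and every edge raises the rank by one. Every cell also has a
\emph{slot}, and cells with the same slot have the same rank. Cells $q,q'$ of different agents are
\emph{conflict neighbours}, written $q\sim q'$, if they have the same slot.

A \emph{query} gives each agent two \emph{pins}, a start and a goal, joined by at least one directed path. Length
zero is allowed. Any directed path from start to goal is a \emph{route}, and we identify it with its set of
cells. The agent's \emph{cavity} is the set of cells that lie on some route.
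\end{definition}

\begin{definition}[Valid outputs]
A \emph{path-support} of an agent is a set $S$ containing its pins in which every cell lies on a route inside
$S$. In other words, it is a nonempty union of routes. A \emph{valid output} gives each agent a path-support,
its \emph{mask}, so that no two chosen cells are conflict neighbours. The \emph{thin} convention further
requires every mask to be a single route. A query is \emph{feasible} if it has a valid output.
\end{definition}

\section{The machine class}

\begin{definition}[$\CEA(k)$]
A machine has one deterministic finite automaton at each cell. The automata may depend arbitrarily on the
instance and on their own cells, but not on the query.

\smallskip\noindent\textbf{(I) Input.} The initial state of a cell records whether it is its agent's start,
whether it is the goal, and whether it is in the cavity. In the \emph{generous} variant it also records the
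multiset of cavity bits of its conflict neighbours.

\smallskip\noindent\textbf{(R) Rounds.} Rounds are synchronous. First, $k$ one-bit \emph{flags} are aggregated
from the current states and shown to all cells. Next, each cell sends messages to its predecessors, successors
and conflict neighbours, as a function of its state and the flags. Last, it updates its state as a function of
its state, the flags and the messages received. A machine with $k=0$ is \emph{local-only}.

\smallskip\noindent\textbf{(Y) Output.} After a number $R$ of rounds that does not depend on the query, each
cell outputs ON or OFF as a function of its state. The machine is \emph{correct} on a feasible query if the ON
cells form a valid output under the machine's convention.

\smallskip\noindent\textbf{(D) Direction.} A machine is \emph{forward-only} if no state update depends on a
message from a successor. It is \emph{backward-only} if none depends on a message from a predecessor. Both kinds
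may use flags and messages from conflict neighbours.
\end{definition}

\section{The main theorem}

\subsection{The gadgets}

Throughout, agent $B$ is a hexagon made of two \emph{lanes}
\[
P_0:\ s\to u_0\to v_0\to g,\qquad\qquad P_1:\ s\to u_1\to v_1\to g,
\]
on ranks $0,1,2,3$. Each gadget has a second agent $A$ and two queries $\theta_0,\theta_1$. Both queries pin $B$
at $(s,g)$.

\begin{definition}[The staggered hexagon $G_8$]
Agent $A$ has two cells $x_0,x_1$ and no edges. The only conflicts are $x_0\sim v_0$ and $x_1\sim u_1$. The query
$\theta_i$ pins $A$ at $(x_i,x_i)$.
\end{definition}

\begin{center}
\begin{minipage}{0.72\linewidth}
\small
\begin{verbatim}
           rank 0     rank 1     rank 2     rank 3

 agent A                           x0
                                   :
                 +----> u0 ------> v0 ----+
 agent B     s --+                        +--> g
                 +----> u1 ------> v1 ----+
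                        :
 agent A                x1
\end{verbatim}
\end{minipage}
\end{center}

\paragraph{The two original gadgets.}
Aono's gadget $\Gs$ and its time reversal $\Gr$ contain the same hexagon. In each row below, the graph of $A$ is
the union of the two paths given for $i=0,1$, and $\theta_i$ pins $A$ at the ends of path $i$.

\begin{center}
\begin{tabular}{@{}lcll@{}}
\toprule
gadget & cells & the only route of $A$ under $\theta_i$ & all conflicts\\
\midrule
$G_8$ & 8 & $x_i$ & $x_0\sim v_0,\quad x_1\sim u_1$\\
$\Gs$ & 12 & $a\to a'\to x_i\to y_i$ & $x_0\sim v_0,\quad x_1\sim v_1$\\
$\Gr$ & 12 & $y_i\to x_i\to a'\to a$ & $x_0\sim u_0,\quad x_1\sim u_1$\\
\bottomrule
\end{tabular}
\end{center}

All three have two agents, depth three and degree at most three. In the notation of \cite{aono}, our
$(a,a',x_i,y_i)$ is $(a0,a1,a2^i,g^i)$. Our lane $P_i$ is $(b0,z^{1-i},b2^{1-i},h)$ in $\Gs$, and the same
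sequence read backward in $\Gr$.

\subsection{The impossibility}
\label{sec:proof}

\begin{theorem}[Direction impossibility]
\label{thm:main}
The queries $\theta_0,\theta_1$ are feasible on all three gadgets. In $\CEA(0)$, with any number of rounds,
either output convention, and even the generous input:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item on $G_8$, and likewise on $\Gs$, no forward-only machine is correct on both queries;
\item on $G_8$, and likewise on $\Gr$, no backward-only machine is correct on both queries.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The outputs must differ.} Under $\theta_i$ the only route of $A$ conflicts with $P_i$ and not with
$P_{1-i}$, so that route and $P_{1-i}$ form a valid thin output. Every valid output contains that route, and
hence not all of $P_i$. The mask of $B$ is a nonempty union of lanes, so it equals $P_{1-i}$. Thus each of $u_0$
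and $v_1$ must give different outputs under the two queries.

\emph{They cannot differ.} Let $W=\{s,u_0\}$ in case (a) and $W=\{v_1,g\}$ in case (b). The cells of $W$ have no
conflict neighbours, and the pins of $B$ are fixed, so $W$ starts in the same states under both queries. The only
neighbours of $W$ outside it are $u_1$ and $v_0$. They are successors in case (a) and predecessors in case (b),
so their messages to $W$ are ignored. Hence the states of $W$ in one round determine its states in the next. The
two runs therefore agree on $W$ in every round, and so do their outputs.
\end{proof}

The assertions about $\Gs$ and $\Gr$ are exactly \cite[Theorem~2]{aono}. The assertions about $G_8$ show that
one pair of queries on one connected topology needs both directions.

\begin{remark}[Routes of positive length]
\label{rem:positive}
If start and goal are required to differ, give each $x_i$ in $G_8$ a successor $y_i$ with a slot of its own, and
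let $\theta_i$ pin $A$ at $(x_i,y_i)$. The gadget then has ten cells and still has depth three. The proof is
unchanged.
\end{remark}

\subsection{Why no lemmas are needed}

The original proof rests on Lemmas~1--5 of \cite{aono}. The table shows what has become of each.

\begin{center}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.41\linewidth}>{\raggedright\arraybackslash}p{0.53\linewidth}@{}}
\toprule
step in \cite{aono} & here\\
\midrule
Lemma 1: the cavity is the largest path-support
 & Not needed. We use only that a cavity depends on its own agent's pins.\\
\addlinespace
Lemmas 2 and 4: locality for cones of every radius, then the cone and its labels in the gadget
 & Replaced by the second paragraph. A fixed set that ignores all outside messages needs no radius.\\
\addlinespace
Lemma 3: the forced output, through cavities and the successor condition
 & Reduced to the first paragraph, by reading a mask as a union of routes.\\
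\addlinespace
Lemma 5: reversal of instances, outputs and machines
 & Not needed. Deleting $u_1$ and $v_0$ cuts the hexagon into two pairs, one for each direction.\\
\bottomrule
\end{tabular}
\end{center}

The last row also explains the gadget. The proof tolerates conflicts at $u_1$ and $v_0$ in both cases, and these
two cells lie on different lanes. So both conflicts can be placed there, and no composite family is required.

\section{Bandwidth: the same proof with flags}

Take $p$ copies of a gadget, with no slot shared between copies. Choosing $\theta_0$ or $\theta_1$ in each copy
gives $2^p$ feasible queries.

\begin{theorem}[Direction--bandwidth trade-off]
\label{thm:flags}
Let a machine in $\CEA(k)$ with output round $R$ be correct on these $2^p$ queries. Suppose that it is
forward-only and the gadget is $G_8$ or $\Gs$, or that it is backward-only and the gadget is $G_8$ or $\Gr$. Then
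$kR\ge p$.
\end{theorem}

\begin{proof}
A run shows $kR$ flag bits in all. If $kR<p$, then two of the queries produce the same flags in every round.
Take a copy on which they differ, and apply the proof of Theorem~\ref{thm:main} to it. The first paragraph is
unchanged. In the second, the next states of $W$ now also depend on the flags, but these agree in the two runs.
The same contradiction follows.
\end{proof}

For $\Gs$ and $\Gr$ this is the bound of \cite[Theorem~3]{aono}. It is written there as $J_R+kR\ge p$, with a
nonnegative term $J_R$ that vanishes on these families.

\begin{proposition}[Both directions suffice]
\label{prop:upper}
On $p$ copies of $G_8$, some machine in $\CEA(0)$ is correct on all these $2^p$ queries after two rounds.
\end{proposition}

\begin{proof}
In each copy, $x_i$ sends its cavity bit to its conflict neighbour in round one. In round two, $v_0$ passes its
received bit back to $u_0$, and $u_1$ passes its received bit on to $v_1$. The cells $u_i,v_i$ output ON exactly
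when the bit of $x_i$ is $0$. All other cells output their cavity bits. Under $\theta_i$ the ON cells are $x_i$
and those of $P_{1-i}$.
\end{proof}

\section{The gadget cannot be made smaller}

\begin{proposition}[Seven cells need neither direction]
\label{prop:seven}
On every instance with at most seven cells and any number of agents, some one-round machine in $\CEA(0)$ is both
forward-only and backward-only, and is correct on every feasible query under the path-support convention.
\end{proposition}

\begin{proof}
Let $L$ be an agent with the most cells. Every other agent has at most three cells. Two different routes of one
agent need at least four cells, so every other agent has exactly one route, which is its cavity. These agents
output their cavity bits. On a feasible query their routes do not conflict with one another.

Call a cell of $L$ \emph{blocked} if it has a conflict neighbour with cavity bit $1$. Each cell learns this in
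one round, from its conflict neighbours alone. Let $C$ be the cavity of $L$, and let $U$ be the set of unblocked
cells of $C$. By feasibility, $U$ contains a route. It remains to make $L$ output a path-support inside $U$.

Split $C$ into layers by rank. We first observe:
\begin{equation}
\text{if no two consecutive layers both have size at least $2$, then $U$ is a path-support.}\tag{$*$}
\end{equation}
Indeed, of any two consecutive layers one is then a single cell. Every route passes through that cell, so it is
joined to every cell of the other layer. Hence any choice of one cell from each layer is a route. Since $U$
meets every layer, it is a nonempty union of routes.

\emph{Case 1: $L$ is the only agent, or has at most five cells.} Let $L$ output $U$. If $L$ is alone, then $U=C$
is the union of all routes. If $L$ has at most five cells, then $(*)$ applies, because two layers of size at
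least $2$ and the two pins would need six cells.

\emph{Case 2: $L$ has six cells and there is exactly one other cell.} That cell is pinned by every query, so the
blocked cells are known in advance, and they all have the same rank. Call a cell of $L$ a \emph{dead end} if it
has no unblocked predecessor or no unblocked successor. This property is also known in advance. Let $L$ output
$U$ with all dead ends other than the pins removed.

If $U$ is a path-support, nothing is removed and the output is correct. Otherwise $U\ne C$, and by $(*)$ the
cavity $C$ is all of $L$, in layers of sizes $1,2,2,1$. By feasibility exactly one cell is blocked, and it lies
in a middle layer. Let $w$ be the other cell of that layer. A route in $U$ passes through $w$, so $w$ is kept. In
the other middle layer, exactly the cells joined to $w$ are kept. The output is therefore the union of all
routes through $w$, which is a path-support inside $U$.
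\end{proof}

Theorem~\ref{thm:main} excludes machines of both output conventions. By Proposition~\ref{prop:seven}, neither of
its two impossibility claims can hold on fewer than eight cells, whatever feasible queries are used.

\section{Related work}

\paragraph{The original proof.}
The closest work is \cite{aono}, and we know of no other proof of its main theorem. That paper also discusses
the relation to one-way cellular automata, and checks the finite parts of its argument in Lean.

\paragraph{Indistinguishability and transcripts.}
Comparing two runs that some processors cannot tell apart is a standard way to prove impossibility in
distributed computing; see Lynch \cite{lynch} and Attiya and Ellen \cite{attiyaellen}. The second paragraph of
our proof is an instance of it. The pigeonhole step in Theorem~\ref{thm:flags} is the usual transcript argument
of communication complexity \cite{yao}, which Aono uses in counting form. We claim neither method as new.

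\paragraph{Obstacles revealed late.}
A forward-only machine resembles a traveller who must choose a road before learning which roads are closed, as
in the Canadian Traveller Problem of Papadimitriou and Yannakakis \cite{py}. In online multi-agent path finding
the surprises are agents that appear later. \v{S}vancara et al.\ \cite{svancara} showed that no online solver is
optimal, and Ma \cite{ma} proved lower bounds on competitive ratios. Those settings hide only the future. The
gadget $G_8$ also defeats a machine from which only the past is hidden.

\section{Discussion}

\subsection{What is not claimed}

\begin{enumerate}[leftmargin=1.8em,itemsep=3pt]
\item \textbf{No wider model.} As in \cite{aono}, machines are deterministic and synchronous, the output round is
independent of the query, queries are feasible, and only vertex conflicts occur.
\item \textbf{No impossibility with flags.} For $k\ge1$ we prove only a lower bound on the number of rounds.
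\item \textbf{Minimality counts cells.} We do not claim that depth three is minimal, or that eight cells are
needed to defeat machines restricted to thin outputs. Nor do we claim that the ten cells of
Remark~\ref{rem:positive} are minimal when routes of length zero are forbidden.
\end{enumerate}

\subsection{Status of each claim}

Every result above is proved by hand, and none relies on enumeration. For $\Gs$ and $\Gr$,
Theorems~\ref{thm:main} and~\ref{thm:flags} are Aono's results with shorter proofs. The statements about $G_8$
and Proposition~\ref{prop:seven} are new as far as we know.

\section{Conclusion}

Remove the opposite cells $u_1$ and $v_0$ from the hexagon, and two pairs of cells remain. Without flags, one
pair hears nothing from outside in a forward-only machine, and the other hears nothing in a backward-only
machine. A second agent that blocks $u_1$ or $v_0$, as the query dictates, changes the correct output in both
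pairs. This forces bidirectionality on eight cells, and with path-support outputs no smaller instance does so.

\end{document}
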